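\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\W}[1]{\ensuremath{\mathrm{W}[#1]}}
\newcommand{\pname}[1]{\textnormal{\textsc{$p$-#1}}}
\newcommand{\clique}{\pname{Clique}}
\newcommand{\hs}{\pname{Hitting-Set}}
\newcommand{\scsp}{\pname{Size-CSP}}
\newcommand{\wcsp}{\pname{WCSP}}
\newcommand{\ssum}{\pname{Subset-Sum}}
\newcommand{\len}[1]{\langle #1\rangle}
\newcommand{\cd}{\le_{\mathrm{cd}}}
\newcommand{\ncd}{\not\le_{\mathrm{cd}}}
\newcommand{\scd}{<_{\mathrm{cd}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\problembox}[3]{%
\begin{center}\fbox{\begin{tabular}{r p{0.72\textwidth}}
\multicolumn{2}{l}{#1}\\
\textit{Instance:} & #2\\
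\textit{Parameter:} & $k$.\\
\textit{Problem:} & #3
\end{tabular}}\end{center}}

\title{Uniform CSP with Quasi-Polynomial Weights is in \W{1},
and Constant-Depth Reductions Go No Further}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform CSP, parameterized by the size $k$ of the solution, is known to stay in
\W{1} when the variables carry weights up to $n^{f(k)}$ and the solution must
have a prescribed total weight. We ask how long the weights can be if a
constant-depth reduction is to remove them. The answer is polylogarithmically
many bits.

We first remove weights up to $2^{f(k)\log^c n}$, for every constant $c$ and
computable $f$. The reduction is deterministic, so weighted CSP and parameterized
\textsc{Subset-Sum} with such weights are in \W{1}. This improves the theorems of
Abboud, Lewi and Williams (2014) and of Majdoddin (2018).

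We then prove, unconditionally, that for any larger bound on the number of bits
there is no constant-depth many-one fpt-reduction from \textsc{Subset-Sum} to
\textsc{Clique}, or even to uniform CSP with tables of unbounded arity.

Finally, we show that under these reductions the length of the weights gives a
dense chain of distinct degrees strictly between \textsc{Clique} and
\textsc{Hitting-Set}. Unrestricted \textsc{Subset-Sum} is at the top of the chain.
\end{abstract}

\section{Introduction}

An instance of the \emph{uniform} Constraint Satisfaction Problem (CSP) consists
of variables, a domain, and constraints. A constraint is given by a set of
variables, its \emph{scope}, and by a table whose \emph{rows} are the permitted
assignments to the scope. Arities are not bounded. The domain has a distinguished
value $0$, and the \emph{size} of an assignment counts its nonzero variables. The
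problem \scsp\ asks for a satisfying assignment of size $k$, the parameter.
Majdoddin \cite{Maj18} proved by M\"obius inversion that $\scsp\in\W{1}$. He also
showed, over the Boolean domain, that one can add an equation on the total weight
of the solution, if the weights are at most $n^{f(k)}$.

We study the role of this last bound. A \emph{length bound} is a nondecreasing
function $b:\mathbb N\to\mathbb N$ with $1\le b(n)\le n$ for all large $n$. A CSP
instance has \emph{order} $n$ if it has $n$ variables, $n$ nonzero values, $n$
constraints, and at most $n$ rows in each table. Any instance can be padded to
this form.

\problembox{$\wcsp\len b$}
{A CSP instance of order $n$, a weight in $[0,2^{b(n)}-1]$ for each variable, a
target $t\in[0,n2^{b(n)}-1]$, and $k\ge1$.}
{Is there a satisfying assignment of size $k$ whose nonzero variables have total
weight $t$?}

\noindent
Dropping the constraints leaves the following problem.

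\problembox{$\ssum\len b$}
{Weights $x_1,\dots,x_n\in[0,2^{b(n)}-1]$, a target $t\in[0,n2^{b(n)}-1]$, and
$k\ge1$.}
{Are there indices $p_1<\dots<p_k$ with $x_{p_1}+\dots+x_{p_k}=t$?}

\noindent
We omit $\len b$ when $b(n)=n$. Up to padding, this is the case of unrestricted
weights. Our first result raises the number of bits from $f(k)\log n$ to any
power of $\log n$.

\begin{theorem}\label{thm:w1}
For every constant $c$ and every computable function $f$, the restrictions of
\wcsp\ and \ssum\ to weights below $2^{f(k)\log^c n}$ are in \W{1}.
\end{theorem}

Downey and Fellows \cite{DF95} proved that \ssum\ is \W{1}-hard. Buss and Islam
\cite{BI07} placed it in \W{3}, and Lohrey \cite{Loh26} recently placed it in
\W{2}. The work closest to Theorem~\ref{thm:w1} is that of Abboud, Lewi and
Williams \cite{ALW14}, who proved membership in \W{1} for weights up to $n^{2k}$.
For unrestricted weights their reduction needs randomness or a circuit lower bound
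hypothesis. Their deterministic reduction cuts the weights into digits, guesses
the carries, and takes a squared norm; with other parameters this step would reach
about $\log^2n$ bits. We iterate it. Iterated squaring is Rankin's idea for
constructing progression-free sets \cite{Ran61}, and Hambardzumyan et
al.~\cite{HPSSS23} turned it into an explicit communication protocol.

The reduction behind Theorem~\ref{thm:w1} can be computed by circuits of constant
depth. We write $P\cd P'$ if there is such a many-one fpt-reduction from $P$ to
$P'$, with instances encoded as bit arrays (see Section~\ref{sec:red}). Our main
result is that, for these reductions, polylogarithmic length is the exact limit.

\begin{theorem}\label{thm:main}
For every length bound $b$ the following are equivalent.
\begin{enumerate}
\item[(i)] $b(n)=O(\log^c n)$ for some constant $c$.
\item[(ii)] $\ssum\len b\cd\clique$.
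\item[(iii)] $\wcsp\len b\cd\scsp$.
\item[(iv)] $\ssum\len b\cd\scsp$.
\end{enumerate}
\end{theorem}

Ruling out (iv) takes more than ruling out (ii). The program of \cite{Maj18} adds
up numbers over all constraints, and we do not know whether $\scsp\cd\clique$. We
use its M\"obius inversion in the opposite role, as a tool for lower bounds: it
makes the satisfaction of a table a Boolean function of low degree. The method
also applies when the reduction is allowed to keep some weights.

\begin{theorem}\label{thm:shorten}
Let $b,b'$ be length bounds such that, for every $c$, we have
$b(n)>b'(n^c)\log^c n$ for infinitely many $n$. Then
$\ssum\len b\ncd\wcsp\len{b'}$.
\end{theorem}

On the other hand, weights of any length do not suffice to express the
\W{2}-complete problem \hs, which asks for $k$ elements that meet every set of a
given family.

\begin{theorem}\label{thm:hs}
$\hs\ncd\wcsp$.
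\end{theorem}

\begin{corollary}\label{cor:chain}
Let $b_\alpha(n):=\lfloor 2^{(\log n)^\alpha}\rfloor$, and let $\scd$ be the strict
part of $\cd$. For all $0<\alpha<\beta\le1$,
\[
\clique\scd\ssum\len{b_\alpha}\scd\ssum\len{b_\beta}\scd\hs .
\]
\end{corollary}

Downey and Fellows \cite{DF95} proposed \pname{Perfect-Code} as a candidate for a
natural degree between \W{1} and \W{2}, but Cesati \cite{Ces02} showed that it is
in \W{1}. For constant-depth reductions, the case $\beta=1$ of the corollary shows
that \ssum\ does lie strictly between the two standard complete problems.

Our lower bounds need no complexity assumption, and they hold for nonuniform
circuits. They say nothing about general fpt-reductions. In particular, whether
unrestricted \ssum\ is in \W{1} remains open. See \cite{FG06} for background on
parameterized complexity.

\paragraph{Notation}
We write $[a,a']$ for an interval of integers and $[a]$ for $[1,a]$. Logarithms
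have base $2$. The number of ones in a bit vector $z$ is $|z|$. An event holds
\emph{with high probability} if its probability tends to $1$ as $n\to\infty$.

\section{Constant-Depth Reductions}\label{sec:red}

Circuits have AND and OR gates of unbounded fan-in and NOT gates. Their size is
the number of inputs, gates and wires. We use two standard facts \cite{Vol99}. A
constant number of integers can be added in constant depth and polynomial size.
Multiplication and iterated addition have fan-in two circuits of logarithmic depth
and polynomial size.

Instances of order $n$ are encoded as follows. A graph on $n$ vertices is its
adjacency matrix. An instance of \hs\ is an $n\times n$ incidence matrix, with a
row for each element and a column for each set. Weights form an $n\times b(n)$
matrix of bits, and the target is written in binary. In a CSP instance, a
\emph{literal} is a pair of a variable and a nonzero value, and we identify an
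assignment with its set of literals. A scope is given by its characteristic
vector. A table has $n$ slots, each with a bit that says whether it holds a row
and with the characteristic vector of the literals of that row.

The next definition is a nonuniform variant of the para-$\mathrm{AC}^0$-reductions
of Chen and Flum \cite{CF16}.

\begin{definition}
$P\cd P'$ means that there are constants $c,d$ and a function $h$ with the
following property. For all $n,k$ there are $N\le h(k)n^c$, $K\le h(k)$, and a
circuit of depth at most $d$ and size at most $h(k)n^c$, which maps every instance
of $P$ of order $n$ and parameter $k$ to an equivalent instance of $P'$ of order
$N$ and parameter $K$.
\end{definition}

Fixing $K$ in advance is no restriction for reductions to a CSP, since the
parameter can be raised by adding variables of weight $0$ with forced values. Our
lower bounds remain true if $d$ depends on $k$.

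The relation $\cd$ is transitive. Instances whose order is bounded by a function
of $k$ can be solved by a disjunctive normal form, so in constructing a reduction
we may assume that $n$ is large in terms of $k$. Clearly
\begin{equation}\label{eq:trivial}
\clique\cd\scsp\cd\wcsp\len b,\qquad \ssum\len b\cd\wcsp\len b,
\end{equation}
and each weighted problem reduces to its version with a larger length bound.

The next lemma checks that two known constructions have constant depth. The first
is the usual encoding of a clique by digits (compare \cite{ALW14}). The second is
a variant of Lohrey's local test for addition \cite{Loh26}.

\begin{lemma}\label{lem:easy}
If $b(n)\ge\log^2n$ for all large $n$, then $\clique\cd\ssum\len b$. Moreover,
$\ssum\cd\hs$.
\end{lemma}

\begin{proof}
Take a graph on $[n]$. Let $K:=k+\binom k2$ and write numbers in base $Kn+1$, so
that adding $K$ numbers with digits at most $n$ causes no carries. We use digit
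positions named $i$, $\{i,j\}$ and $(i,j)$, for distinct $i,j\in[k]$. For
$i\in[k]$ and $u\in[n]$, create a weight with $1$ at position $i$ and $n-u$ at all
positions $(i,j)$. For $i<j$ and $u,v\in[n]$, create a weight that is $0$ if $uv$
is not an edge, and otherwise has $1$ at $\{i,j\}$, $u$ at $(i,j)$ and $v$ at
$(j,i)$. The target has $n$ at the positions $(i,j)$ and $1$ at the other $K$
positions. A solution must pick one vertex for each $i$ and one edge for each
$\{i,j\}$, with matching endpoints. Thus solutions correspond to $k$-cliques. The
numbers have $O(k^2\log (kn))$ bits, which is at most $\log^2n$ for large $n$.
Each output bit depends on at most one input bit.

For the second claim, let $q\ge4(k+1)$ be a power of two. For $j\in[2n]$ define
\[
\theta_j(a):=\lfloor q\,(a\bmod 2^j)/2^j\rfloor ,
\]
which depends on at most $\log q$ bits of $a$. Call $e\in[0,q-1]^k$ \emph{bad at
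$j$} if $(\sum_ie_i-\theta_j(t))/q$ has distance at least $1/4$ from the integers.
Let $\Delta:=\sum_ix_{p_i}-t$. For $e_i=\theta_j(x_{p_i})$, this quotient differs
from $\Delta/2^j$ by less than $1/4$ modulo $1$. If $\Delta\neq0$, then
$\Delta/2^j\equiv1/2\pmod 1$ for some $j\in[2n]$. Hence $\Delta=0$ if and only if
there is no $j$ at which $(\theta_j(x_{p_i}))_i$ is bad.

Take the universe $[k]\times[n]$ and the parameter $k$. The sets $\{i\}\times[n]$
force a hitting set to have the form $\{(i,p_i)\mid i\in[k]\}$. The sets
$\{(i,p)\mid p<a\}\cup\{(i+1,p)\mid p>a\}$, for $i<k$ and $a\in[n]$, express
$p_1<\dots<p_k$. For each $j$ and $e$, add the set
$\{(i,p)\mid\theta_j(x_p)\ne e_i\}$ if $e$ is bad at $j$, and the whole universe
otherwise. These sets express $\Delta=0$. Pad the matrix to a square. Each of its
entries depends on at most $2\log q$ input bits.
\end{proof}

\section{Boolean Functions and Planted Matrices}

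A \emph{$p$-random restriction} $\rho$ independently leaves each input bit free
with probability $p$, and otherwise fixes it uniformly at random. We write
$\mathrm{DT}$ for decision tree depth. We need the following form of H\aa stad's
switching lemma. It is proved in \cite{HMS23} for formulas, and a circuit of depth
$d$ and size $S$ unfolds into a formula of size at most $S^d$.

\begin{theorem}[\cite{HMS23}]\label{thm:switch}
For every $d$ there is $C\ge1$ such that the following holds. If $f$ has a circuit
of depth $d$ and size $S\ge2$, and $\lambda:=C\log^dS$, then
$\Pr[\mathrm{DT}(f|_\rho)\ge r]\le(p\lambda)^r$ for all $p$ and all integers
$r\ge0$.
\end{theorem}

\begin{theorem}[\cite{NS94}]\label{thm:ns}
If $f:\{0,1\}^k\to\{0,1\}$ is a real polynomial of degree at most $s$, then every
$z$ has at most $2s^2$ Hamming neighbors $z'$ with $f(z')\ne f(z)$.
\end{theorem}

Let $f$ be a function on $\Omega^m$ and let $x\in\Omega^m$. A set $A\subseteq[m]$
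is \emph{essential at $x$} if, after the coordinates outside $A$ are fixed as in
$x$, the function still depends on every coordinate in $A$. A coordinate $j$ is
essential if $\{j\}$ is.

\begin{lemma}\label{lem:ess}
Let $\Omega=\{0,1\}^\ell$, let $f:\Omega^m\to\{0,1\}$ and $\lambda$ be as in
Theorem~\ref{thm:switch}, and let $x\in\Omega^m$ be uniformly random.
\begin{enumerate}
\item[(a)] For every integer $r\ge4$, the probability that at least
$2r(2\lambda)^\ell$ coordinates are essential at $x$ is at most $2^{1-r}$.
\item[(b)] For $a\ge1$, the expected number of $a$-element sets that are essential
at $x$ is at most $2(2^{a+1}\lambda)^{\ell a}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Obtain $\rho$ from $x$ by freeing each bit with probability $p$. Call a coordinate
free if all its $\ell$ bits are free.

(a) Let $p:=1/(2\lambda)$. In a decision tree for $f|_\rho$, the path of $x$ reads
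a bit of every free essential coordinate. If $x$ has at least $2r(2\lambda)^\ell$
essential coordinates, then the number of free ones is binomial with mean at least
$2r\ge8$. By Chebyshev's inequality it is at least $r$ with probability at least
$1/2$. But $\Pr[\mathrm{DT}(f|_\rho)\ge r]\le2^{-r}$.

(b) Let $p:=1/(2^{a+1}\lambda)$. If $A$ is essential at $x$ and all its
coordinates are free, then $f|_\rho$ depends on each of them. A tree of depth $r$
mentions fewer than $2^r$ bits, so it allows at most $2^{ar}$ such sets. Thus the
expectation, multiplied by $p^{\ell a}$, is at most
$\sum_{r\ge0}2^{ar}(p\lambda)^r=2$.
\end{proof}

We now define the hard inputs. Fix $k$, $\ell$, and a map
$\pi:\{0,1\}^\ell\to\{0,1\}^k$, and let $m\le n$. Choose independently and
uniformly a matrix $X\in\{0,1\}^{n\times m}$, a $k$-element set $B\subseteq[n]$,
and $\omega=(\omega_1,\dots,\omega_m)\in(\{0,1\}^\ell)^m$. The \emph{planted
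matrix} $M$ arises from $X$ by writing $\pi(\omega_j)$ into the rows $B$ of column
$j$, for every $j$. For $z\in\{0,1\}^k$, let $M[j\gets z]$ be $M$ with these $k$
entries of column $j$ replaced by $z$. The matrix comes with a number $t$ from a
set $\Theta$. We use two models.
\begin{itemize}
\item In the \emph{sum model}, $\ell=k$ and $\pi$ is the identity. The number $t$
is the sum of the rows $B$ of $M$, read as $m$-bit integers, and
$\Theta:=[0,k2^m-1]$.
\item In the \emph{hitting model}, $t=0$ and $\Theta:=\{0\}$. The map $\pi$ uses
its first bits to select one of the $k+1$ sets $S\subseteq[k]$ with $|S|\ge k-1$,
each with positive probability. It uses the other $k-1$ bits to output a uniform
vector with an odd number of ones in $S$. The image of $\pi$ is
$\{0,1\}^k\setminus\{0\}$, and any $k-2$ output bits are uniform and independent.
\end{itemize}
Both models have the following property.
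\begin{itemize}
\item[$(*)$] Fix $B$ and $A\subseteq B$ with $|A|\le k-2$. The rows $A$ of $M$ are
uniform and independent of $X$. Given these rows and $X$, the number $t$ takes each
value with probability at most $k/|\Theta|$.
\end{itemize}
In the sum model, the last claim holds because $t$ still contains a uniform
summand from $B\setminus A$.

The next lemma adapts Rossman's argument for planted cliques \cite{Ros08}.

\begin{lemma}\label{lem:hide}
Let $s\ge2$, $k\ge2s+2$ and $d$ be constants. Consider a circuit of depth $d$ and
size $O(n^{s-1})$ whose input is an $n\times m$ matrix and a number in $\Theta$. In
both models the following holds with high probability. For every gate $g$ and every
column $j$, the function $z\mapsto g(M[j\gets z],t)$ depends on at most $s$
coordinates of $z$.
\end{lemma}

\begin{proof}
Replace every gate by a tree of gates of fan-in two. There are still $O(n^{s-1})$
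gates, and the function of each still has a circuit of depth $d$ and polynomial
size.

Fix $j$. For matrices $X,Y$ and $u=(\alpha_i,\beta_i)_{i\in[n]}\in(\{0,1\}^2)^n$,
define a matrix $H_{X,Y}(u)$ as follows. Its row $i$ is taken from $X$ if
$\alpha_i=0$ and from $Y$ if $\alpha_i=1$, and then its entry $(i,j)$ is flipped if
$\beta_i=1$. Let $G(u):=g(H_{X,Y}(u),t)$.

Take $Y=M$ and restrict $G$ to those $u$ that are zero outside $B$. Let
$D(g)\subseteq B$ be the set of coordinates on which this restriction depends.
Every $M[j\gets z]$ is of the form $H_{X,M}(u)$ for such a $u$, so it suffices to
show $|D(g)|\le s$. For an input gate, $|D(g)|\le1$. For any other gate, $D(g)$ is
contained in the union of the sets of its at most two predecessors. So if the bound
fails, the first gate $g$ where it fails has $s<|D(g)|\le2s$. The set $D(g)$ is
essential for $G$ at $0$. It therefore suffices to bound the probability that some
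$A\subseteq B$ with $s<|A|\le2s$ is essential for $G$ at $0$.

Whether $A$ is essential at $0$ is determined by $X$, the rows $A$ of $Y$, and $t$.
Let $q(A)$ be the probability of this event when $X$, $Y$ and $t\in\Theta$ are
independent and uniform. By $(*)$, its probability in the planted model, given any
$B\supseteq A$, is at most $k\,q(A)$.

Fix $u^\circ$, and let $u^\bullet$ be $u^\circ$ with all $\alpha_i$ flipped.
Replacing $(X,Y)$ by $(H_{X,Y}(u^\circ),H_{X,Y}(u^\bullet))$ preserves the uniform
distribution and turns $G(u)$ into $G(u\oplus u^\circ)$. Hence $q(A)$ is also the
probability that $A$ is essential at a uniformly random point. For fixed $X,Y,t$,
the function $G$ has a circuit of constant depth and polynomial size. So
Lemma~\ref{lem:ess}(b) gives $\sum_{|A|=a}q(A)\le\log^{O(1)}n$ for every $a\le2s$.

Finally, $\Pr[A\subseteq B]\le(k/n)^{|A|}$. Summing over $g$, $j$ and $A$ bounds
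the probability of failure by $n^{s-1}\cdot n\cdot n^{-s-1}\log^{O(1)}n=o(1)$.
\end{proof}

\section{\texorpdfstring{\wcsp\ and \ssum\ with Quasi-Polynomial Weights are in
\W{1}}{p-WCSP and p-Subset-Sum with Quasi-Polynomial Weights are in W[1]}}
\label{sec:upper}

We state the step of \cite{ALW14} in a form that can be repeated. The guessed
carries become one more summand, so that the output is again an equation with
right-hand side zero.

\begin{lemma}\label{lem:round}
Let $r,L\ge1$ and $s\ge2$, and let $w:U\to\Z$ satisfy $|w(u)|<2^{sL}$ for all $u$.
Let $\Gamma:=[-r,r]^{s-1}$, taken disjoint from $U$. There is
$w':(U\cup\Gamma)^2\to\Z$ with $|w'|\le4sr^22^{2L}$ such that, for all
$u_1,\dots,u_r\in U$,
\[
\sum_{i=1}^rw(u_i)=0\quad\Longleftrightarrow\quad
\sum_{i,i'=0}^rw'(u_i,u_{i'})=0\ \text{ for some }u_0\in\Gamma .
\]
\end{lemma}

\begin{proof}
Let $Q:=2^L$. We define vectors $v(u)\in\Z^s$, with coordinates $0,\dots,s-1$. For
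$u\in U$, take the base $Q$ digits of $|w(u)|$ and multiply them by the sign of
$w(u)$. For $\gamma=(\gamma_1,\dots,\gamma_{s-1})\in\Gamma$, put
$\gamma_0:=\gamma_s:=0$ and $v(\gamma)_j:=\gamma_j-Q\gamma_{j+1}$. Then
$\sum_jv(u)_jQ^j$ equals $w(u)$ on $U$ and $0$ on $\Gamma$. All entries have
absolute value at most $2rQ$.

Let $w'(u,u')$ be the inner product of $v(u)$ and $v(u')$. The double sum is the
squared norm of $\sum_{i=0}^rv(u_i)$. If it vanishes, then so does this vector, and
hence $\sum_{i=1}^rw(u_i)=0$.

Conversely, suppose $\sum_{i=1}^rw(u_i)=0$. Let $d_j:=\sum_{i=1}^rv(u_i)_j$ and
\[
\gamma_j:=\sum_{l<j}d_lQ^{l-j}=-\sum_{l\ge j}d_lQ^{l-j}\qquad(j\in[0,s]).
\]
The first expression gives $\gamma_0=0$ and $|\gamma_j|<r$. The second shows that
$\gamma_j$ is an integer and $\gamma_s=0$. Since $Q\gamma_{j+1}=\gamma_j+d_j$, the
choice $u_0:=\gamma$ makes the vector zero.
\end{proof}

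\begin{lemma}\label{lem:J}
Let $c\ge1$ be an integer and let $f$ be computable. There are computable functions
$n_0,g$ such that the following holds for $n\ge n_0(k)$. From an instance
$x_1,\dots,x_n,t,k$ of \ssum\ with weights below $2^{f(k)\log^cn}$ and
$t<n2^{f(k)\log^cn}$, one can build a CSP instance $J$ with at most $g(k)$ variables
and constraints, all of arity at most three. Its satisfying assignments, projected
to $k$ designated variables, are exactly the tuples $p_1<\dots<p_k$ with
$\sum_ix_{p_i}=t$.

The construction takes time $g(k)n^{O(1)}$, and it has circuits of size
$g(k)n^{O(1)}$ and depth $O(1)$. The hidden constants depend only on $c$.
\end{lemma}

\begin{proof}
Let $e:=2c$, $s:=\lceil\sqrt{\log n}\,\rceil$, $r_0:=k+1$ and
$r_{h+1}:=(r_h+1)^2$. Choose $n_0(k)$ so that $n\ge n_0(k)$ implies
\[
f(k)+2\le s,\qquad 4sr_e^2<2^s,\qquad (2r_e+1)^s\le n,\qquad 3^es\le\log n .
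\]
Let $U_0:=[n]\cup\{*\}$, with $w_0(p):=x_p$ and $w_0(*):=-t$. For $h\le e$ we
construct $w_h:U_h\to\Z$ with
\[
|w_h|<2^{3^hs^{e+1-h}}.
\]
This holds for $h=0$. For $h<e$, apply Lemma~\ref{lem:round} to $w_h$ with $r=r_h$
and $L=3^hs^{e-h}\ge s$. We obtain $\Gamma_h$, the set
$U_{h+1}:=(U_h\cup\Gamma_h)^2$, and $w_{h+1}$ with
$|w_{h+1}|<2^{s+2L}\le2^{3L}$, as required. In the end $|w_e|<n$. Since
$|\Gamma_h|\le n$ and $e$ is constant, all sets $U_h$ have size $n^{O(1)}$.

The instance $J$ has variables $u_{h,i}$ over $U_h$ for $h\in[0,e]$ and
$i\in[r_h]$, variables $u_{h,0}$ over $\Gamma_h$ for $h<e$, and variables
$y_0,\dots,y_{r_e}$ over $[-n^2,n^2]$. Its constraints are the following.
\begin{itemize}
\item $u_{0,1}<\dots<u_{0,k}$ are in $[n]$, and $u_{0,k+1}=*$.
\item For $h<e$, the variables $u_{h+1,1},\dots,u_{h+1,r_{h+1}}$ equal the pairs
$(u_{h,i},u_{h,i'})$ with $i,i'\in[0,r_h]$, in a fixed order.
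\item $y_0=y_{r_e}=0$, and $y_i=y_{i-1}+w_e(u_{e,i})$ for $i\in[r_e]$.
\end{itemize}
The last group can be satisfied exactly when $\sum_iw_e(u_{e,i})=0$. So
Lemma~\ref{lem:round}, applied $e$ times, shows that $J$ is correct with designated
variables $u_{0,1},\dots,u_{0,k}$. The time bound is clear.

For the circuits, give each table a slot for every tuple of values. Only the bits
that mark the rows of the last group depend on the weights. Each of them is
computed from at most $2^e$ input numbers by $e$ rounds of multiplication and
iterated addition, on $\log^{O(1)}n$ bits in total. It therefore has a fan-in two
circuit of depth $O(\log\log n)$. Cut this circuit into $O(1)$ layers of depth at
most $\log\log n$. Within a layer every gate depends on at most $\log n$ signals,
so it has a disjunctive normal form of polynomial size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:w1}, and of (i)$\Rightarrow$(ii) and
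(i)$\Rightarrow$(iii) in Theorem~\ref{thm:main}]
Instances with $n<n_0(k)$ are solved by brute force, and a target that is too large
for Lemma~\ref{lem:J} cannot be reached. Otherwise, build $J$ from the weights and
the target.

To reduce \ssum\ to \clique, take a vertex for every slot of every table of $J$.
Join two slots if they belong to different tables, both hold rows, and these rows
agree on their common variables. Then $J$ is satisfiable if and only if there is a
clique with as many vertices as $J$ has constraints.

To reduce \wcsp\ to \scsp, put the given CSP instance, with variables $[n]$, next
to $J$. Rename the values of $J$ so that none is $0$. For $i\in[k]$ and each old
variable $v$, add a binary constraint saying that $v$ takes an old value, and a
nonzero one if $u_{0,i}=v$. Let the parameter be $k$ plus the number of variables
of $J$. All variables of $J$ are nonzero, so exactly $k$ old variables are nonzero.
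They are the ones named by $u_{0,1},\dots,u_{0,k}$. Thus the new instance is
equivalent to the old one.

Both reductions have constant depth and run in fpt time. Theorem~\ref{thm:w1}
follows because \clique\ and \scsp\ are in \W{1} \cite{DF95,Maj18}.
\end{proof}

\section{Longer Weights Cannot be Removed in Constant Depth}

We will apply a supposed reduction to a planted matrix and fix a solution of the
output. We then find a column in which the planted solution can be destroyed while
the solution of the output survives.

Lemma~\ref{lem:hide} cannot be applied to the circuits that check all candidate
solutions of the output, because the exponent of their number grows with $k$. We
first express these checks through a list of bits whose exponent is fixed. This is
a local form of the M\"obius inversion of \cite{Maj18}.

Let $I$ be an instance of \wcsp\ of order $N$ with parameter $K$. A \emph{face} of
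constraint $i$ is the empty set, or a subset of a row of $i$ that has at most $K$
literals. If $T$ is a face of $i$, let
\[
\mu_i(T):=\sum_{\substack{R\subseteq T\\ R\text{ is a row of }i}}
(-1)^{|T\setminus R|},
\]
and otherwise let $\mu_i(T):=0$. A \emph{name} $\nu$ consists of a constraint, a
slot of its table, and a set $P\subseteq[K]$. If the slot holds a row with at most
$K$ literals, let $T_\nu$ consist of those literals whose rank in the row, in the
order of the variables, is in $P$. Otherwise let $T_\nu:=\emptyset$. The faces of
$i$ are exactly the sets $T_\nu$ for the names $\nu$ that belong to $i$.

The \emph{probes} of $I$ are the following bits, for all names $\nu$, literals
$\xi$, constraints $i$, and $a\in[-2^K,2^K]$.
\begin{enumerate}
\item $\xi\in T_\nu$.
\item $T_\nu\cup\{\xi\}$ is a face of some constraint.
\item $T_\nu$ is a face of $i$, the variable of $\xi$ is in the scope of $i$, and
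$T_\nu\cup\{\xi\}$ is not a face of $i$.
\item $\mu_i(T_\nu)=a$.
\item The bits of the weights and of the target.
\end{enumerate}
For bounded $K$, all probes can be computed in constant depth and size
$O(N^{c_0})$, where $c_0$ \emph{does not depend on $K$}. Indeed, there are $2^KN^2$
names, and the first $K+1$ literals of a row can be found one after another. Being
a face or a row is then tested by comparison with all names or slots. The value
$\mu_i(T_\nu)$ is determined by $|T_\nu|$ and at most $2^K+1$ such tests.

A \emph{certificate} $\sigma$ consists of an assignment $W$ of size $K$, a nonempty
family $\F$ of subsets of $W$ that is closed under taking subsets, and a name
$\nu_T$ for each $T\in\F$. For bounded $K$ there are $N^{O(1)}$ certificates. We
say that $\sigma$ \emph{fits} $I$ if, for all $T\in\F$ and $\xi\in W$,
\begin{itemize}
\item $T_{\nu_T}=T$;
\item probe 2 for $(\nu_T,\xi)$ is false whenever $T\cup\{\xi\}\notin\F$;
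\item probe 3 for $(\nu_T,\xi,i)$ is false for every $i$.
\end{itemize}
Thus fitting means that certain probes have certain values, both determined by
$\sigma$. We call $\sigma$ \emph{valid} for $I$ if it fits $I$, and $W$ satisfies
all constraints and has the target weight.

\begin{lemma}\label{lem:cert}
Every yes-instance has a valid certificate. If $\sigma$ fits $I$, then
\[
\Phi_i(I):=\sum_{T\in\F}\mu_i(T_{\nu_T})
\]
is $1$ if $W$ satisfies constraint $i$, and $0$ otherwise. For fixed $\sigma$, the
function $\Phi_i$ is a linear combination of probes.
\end{lemma}

\begin{proof}
Let $W_i$ be the part of $W$ in the scope of $i$. If $W$ is a solution, let $\F$
consist of the subsets of $W$ that are faces of some constraint, and choose a name
for each. The first two conditions are immediate. The third holds because $W_i$ is
a row of $i$, so that all its subsets are faces of $i$.

Now suppose that $\sigma$ fits $I$. The empty set is in $\F$ and is a face of $i$.
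Add the literals of $W_i$ to it one at a time. By the third condition each new set
is a face of $i$, and then by the second it is in $\F$. So all subsets of $W_i$ are
faces of $i$ and lie in $\F$. No other subset of $W$ is a face of $i$. Therefore
$\Phi_i(I)=\sum_{T\subseteq W_i}\mu_i(T)$. By M\"obius inversion this is $1$ if
$W_i$ is a row of $i$, and $0$ otherwise. The last claim uses the probes of type~4.
\end{proof}

Suppose that there is a constant-depth reduction, with exponent $c$, from
$\ssum\len b$ or from \hs\ to $\wcsp\len{b'}$. For each fixed $k$, the reduction
followed by the computation of all probes has constant depth and size
$O(n^{cc_0})$. We take $c$ and $c_0$ to be positive integers and fix
\[
s:=cc_0+1,\qquad k:=4s^2 .
\]
For $\ssum\len b$ we use the sum model with $m=b(n)$. For \hs\ we use the hitting
model with $m=n$. In both cases $(M,t)$ is a yes-instance, with solution $B$.

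Let $I(\omega)$ be the output of the reduction on $(M,t)$. We regard it as a
function of $\omega$ for fixed $X$ and $B$, so here $t$ varies with $\omega$. Let
$I_j(z)$ be the output on $(M[j\gets z],t)$, where $t$ does not vary with $z$.

\begin{lemma}\label{lem:typical}
There is a constant $c_1$ such that the following hold with high probability.
\begin{enumerate}
\item[(a)] For every $j$, every probe of $I_j(z)$ depends on at most $s$
coordinates of $z$.
\item[(b)] Every bit of $I(\omega)$, and every predicate ``$\sigma$ is valid for
$I(\omega)$'', has at most $\log^{c_1}n$ essential coordinates at $\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Lemma~\ref{lem:hide}. For (b), fix $X$ and $B$. Computing $t$, and
computing the weight of $W$, are additions of a constant number of integers. So
each of the $n^{O(1)}$ functions in (b) has a circuit of constant depth and
polynomial size. Apply Lemma~\ref{lem:ess}(a) with $r=\lceil\log^2n\rceil$ and take
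a union bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shorten}]
Suppose that a reduction exists, and use the notation above. Fix an integer
$c_2\ge\max\{c+1,c_1+2\}$, and let $n$ tend to infinity through values with
$m=b(n)>b'(n^{c_2})\log^{c_2}n$. Then $m\ge\log^2n$, and eventually $N\le n^{c_2}$.

Call $z\in\{0,1\}^k$ \emph{balanced} if $|z|=k/2$. With high probability at least
$2^{-k-1}m$ of the vectors $\omega_j$ are balanced. Also with high probability,
there are no $j$, $z$ and $k$-element set $B'\ne B$ such that the rows $B'$ of
$M[j\gets z]$ sum to $t$. Indeed, $B'$ contains a row outside $B$, which is uniform
and independent of $t$ and of the other rows. So the probability of failure is at
most $m2^kn^k2^{-m}=o(1)$. Fix an outcome with these two properties and those of
Lemma~\ref{lem:typical}.

Let $\sigma$ be a valid certificate for $I(\omega)$, with assignment $W$. Consider
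the predicate ``$\sigma$ is valid'', the bits of the weights of the $K$ nonzero
variables of $W$, and the bits of the output target. These are $O(b'(N)+\log n)$
functions of $\omega$. By Lemma~\ref{lem:typical}(b), only
$O(b'(N)\log^{c_1+1}n)=o(m)$ coordinates are essential for at least one of them. So
we can choose $j$ such that $\omega_j$ is balanced and $j$ is essential for none.

Replacing $\omega_j$ by a balanced $z$ does not change $t$. Hence $\sigma$ is valid
for $I_j(z)$ for all balanced $z$, and the chosen weight and target bits are the
same for all these $z$. Each probe depends on at most $s\le k/2$ coordinates of
$z$, and any values of these coordinates extend to a balanced vector. So a probe
that is constant on the balanced vectors is constant on $\{0,1\}^k$. It follows that
for \emph{every} $z$, the certificate $\sigma$ fits $I_j(z)$ and $W$ has the target
weight.

Take $z^*$ with $|z^*|=k/2-1$. In $M[j\gets z^*]$ the rows $B$ sum to less than
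$t$, and no other $k$ rows sum to $t$. Thus $I_j(z^*)$ is a no-instance, and $W$
must violate one of its constraints, say $i$. By Lemmas~\ref{lem:cert}
and~\ref{lem:typical}(a), the function $z\mapsto\Phi_i(I_j(z))$ takes only the
values $0$ and $1$ and has degree at most $s$. It is $0$ at $z^*$, and it is $1$ at
all $k/2+1=2s^2+1$ balanced neighbors of $z^*$. This contradicts
Theorem~\ref{thm:ns}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Section~\ref{sec:upper} shows that (i) implies (ii) and (iii). By
\eqref{eq:trivial}, each of these implies (iv). If (i) fails, then for every $c$ we
have $b(n)>\log^cn$ infinitely often. Theorem~\ref{thm:shorten} with $b'=1$ gives
$\ssum\len b\ncd\wcsp\len1$, so (iv) fails by \eqref{eq:trivial}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hs}]
Suppose that a reduction exists, and use the hitting model. Let $B'\ne B$ be a
$k$-element set. Every unit vector is in the image of $\pi$, so each column of $M$
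is zero on all rows $B'$ with probability at least $2^{-\ell-k}$. Given $B$, the
$n$ columns are independent. Thus with high probability every such $B'$ misses at
least two of the sets. Then $M[j\gets0]$ is a no-instance for every $j$. Fix an
outcome with this property and those of Lemma~\ref{lem:typical}.

Let $\sigma$ be a valid certificate for $I(\omega)$, and choose $j$ that is not
essential for its validity. The image of $\pi$ contains all nonzero vectors, so
$\sigma$ is valid for $I_j(z)$ for all $z\ne0$.

A polynomial $\varphi$ of degree less than $k$ on $\{0,1\}^k$ satisfies
$\sum_z(-1)^{|z|}\varphi(z)=0$. So if it is constant on the nonzero vectors, it has
the same value at $0$. By Lemma~\ref{lem:typical}(a), this applies to every linear
combination of probes of $I_j(z)$. Apply it to the probes that define fitting, to
each $\Phi_i$, and to the weight of $W$ minus the target. With
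Lemma~\ref{lem:cert} we conclude that $\sigma$ is valid for $I_j(0)$, which is a
no-instance. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chain}]
The three reductions exist by Lemma~\ref{lem:easy}, since
$\log^2n\le b_\alpha(n)\le b_\beta(n)\le n$ for large $n$. The first cannot be
reversed by Theorem~\ref{thm:main}. For every $c$ and all large $n$ we have
$b_\beta(n)>b_\alpha(n^c)\log^cn$, so the second cannot be reversed by
Theorem~\ref{thm:shorten} and \eqref{eq:trivial}. The third cannot be reversed by
Theorem~\ref{thm:hs} and \eqref{eq:trivial}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALW14}
Amir Abboud, Kevin Lewi, and Ryan Williams.
\newblock Losing weight by gaining edges.
\newblock In {\em Proc.\ ESA 2014}, pages 1--12. arXiv:1311.3054.

\bibitem{BI07}
Jonathan F. Buss and Tarique Islam.
\newblock Algorithms in the W-hierarchy.
\newblock {\em Theory of Computing Systems}, 41(3):445--457, 2007.

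\bibitem{Ces02}
Marco Cesati.
\newblock Perfect code is W[1]-complete.
\newblock {\em Information Processing Letters}, 81(3):163--168, 2002.

\bibitem{CF16}
Yijia Chen and J\"org Flum.
\newblock Some lower bounds in parameterized $\mathrm{AC}^0$.
\newblock arXiv:1606.08014, 2016.

\bibitem{DF95}
Rod G. Downey and Michael R. Fellows.
\newblock Fixed-parameter tractability and completeness II: On completeness for
W[1].
\newblock {\em Theoretical Computer Science}, 141:109--131, 1995.

\bibitem{FG06}
J\"org Flum and Martin Grohe.
\newblock {\em Parameterized Complexity Theory}.
\newblock Springer, 2006.

\bibitem{HPSSS23}
Lianna Hambardzumyan, Toniann Pitassi, Suhail Sherif, Morgan Shirley, and Adi
Shraibman.
\newblock An improved protocol for ExactlyN with more than 3 players.
\newblock arXiv:2309.06554, 2023.

\bibitem{HMS23}
Prahladh Harsha, Tulasimohan Molli, and Ashutosh Shankar.
\newblock Criticality of $\mathrm{AC}^0$-formulae.
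\newblock In {\em Proc.\ CCC 2023}.

\bibitem{Loh26}
Markus Lohrey.
\newblock Parameterized subset sum for integers and solvable permutation groups.
\newblock arXiv:2611.27244, 2026.

\bibitem{Maj18}
Ruhollah Majdoddin.
\newblock Uniform CSP parameterized by solution size is in W[1].
\newblock arXiv:1810.04190, 2018.

\bibitem{NS94}
Noam Nisan and Mario Szegedy.
\newblock On the degree of Boolean functions as real polynomials.
\newblock {\em Computational Complexity}, 4:301--313, 1994.

\bibitem{Ran61}
Robert A. Rankin.
\newblock Sets of integers containing not more than a given number of terms in
arithmetical progression.
\newblock {\em Proceedings of the Royal Society of Edinburgh, Section A},
65:332--344, 1961.

\bibitem{Ros08}
Benjamin Rossman.
\newblock On the constant-depth complexity of $k$-clique.
\newblock In {\em Proc.\ STOC 2008}, pages 721--730.

\bibitem{Vol99}
Heribert Vollmer.
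\newblock {\em Introduction to Circuit Complexity}.
\newblock Springer, 1999.

\end{thebibliography}

\end{document}
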